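# Can the fast gradient descent learn a quantum state?

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a gradient descent fails, local extrema are the usual suspects. Jacquet blamed them for the failure of a "fast" descent designed to learn the polarization of a photon. We ask what this descent does when the measurement bases are uniformly random, so that the expected loss has no spurious minimum. For a linear polarization we compute the law of the estimate exactly, for all learning rates and all sample sizes $T$. The best learning rates give a mean infidelity asymptotic to $1/T$, four times the Cramér–Rao value.

In dimension $d$ the answer depends on the field of scalars. With real amplitudes the descent needs $e^{\Omega(d)}$ steps to gain any fixed amount of fidelity, whatever the learning rates and batch sizes. With complex amplitudes it finds the state from $O(d\log^2 d)$ copies. Outside an event of small probability, it then comes arbitrarily close to the optimal infidelity $(d-1)/T$, constant included.

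**Keywords:** Machine Learning; Stochastic Gradient Descent; Photon Polarization; Quantum Tomography; Cauchy Noise

## 1. Introduction: gradient descent in general

A learning problem is commonly judged by its landscape. If the expected loss has no spurious minimum, we expect a stochastic gradient descent to succeed, and we expect smaller steps or larger batches to tame the noise. In quantum tomography this reasoning is doubtful. A probability is the square of an amplitude, so the gradient of the logarithmic loss has a pole wherever an amplitude vanishes.

In [1] Jacquet considers the learning of an unknown linear polarization. He proposes a fast gradient descent, observes that it misses the hidden angle, and attributes this to local maxima of the expected log-likelihood, which he plots for ten measurement angles. He also expects that circular polarizations and groups of photons will make learning harder. These local maxima disappear when the measurement angle is uniformly random. Does the descent then learn the state?

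The closest earlier observation is due to Chen and Candès [2, Section 2.1 and footnote 6]. For the related Poisson model of phase retrieval, they argue heuristically and numerically that likelihood gradients overshoot on real data, and they report empirical convergence on complex data. Their theorems concern a truncated gradient. The general theory of online descent on a sphere [3] would give about $d\log^2d$ samples for our landscape, but it requires gradient moments of order above four. The theory of heavy-tailed descents [4–6] requires a moment of order above one. Our gradient has infinite variance in the complex case and infinite mean in the real case.

In tomography, convergence proofs for stochastic likelihood maximization use specially designed algorithms on $d\times d$ matrices [7,8]. Plain stochastic descent on a vector is analyzed in [9] for the squared loss and Pauli measurements. The statistical benchmark is known: for a uniformly random pure state, the least mean infidelity over all measurements of $T$ copies is $(d-1)/(T+d)$ [10,11].

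Our first contribution is an exact solution of Jacquet's descent (Theorems 1 and 2). It gives the optimal learning rates, a necessary and sufficient condition for convergence, and the exact effect of depolarization.

Our second contribution is an exponential separation between real and complex amplitudes (Theorems 3 and 4), although the two expected losses have the same shape. Groups of photons do make the descent fail, but allowing circular polarizations repairs it. To our knowledge no such separation has been proved before, and neither of its two halves follows from the works above.

## 2. Expressing the fast gradient descent

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\psi_Q\in\mathbb K^d$ be the hidden unit vector. Each copy is measured in an independent Haar-random orthonormal basis of $\mathbb K^d$. By the Born rule, the detected basis vector $v$ has density $d\,|\langle v,\psi_Q\rangle|^2$ with respect to the uniform law.

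The loss of a unit vector $\psi$ is $\ell=-\log|\langle v,\psi\rangle|^2$. Its gradient on the sphere is $-2g$, where $g=v/\langle\psi,v\rangle-\psi$ and the inner product is linear in its second argument. The descent is

$$\psi_t=\frac{\psi_{t-1}+\epsilon_t\bar g_t}{\|\psi_{t-1}+\epsilon_t\bar g_t\|},\tag{1}$$

where $\epsilon_t>0$ and $\bar g_t$ is the average of $g$ over $b_t$ fresh copies. Unless stated otherwise, $b_t=1$. This is the online descent of [3], and also an online pure-state form of the diluted likelihood iteration of [12]. The fidelity is $F_t=|\langle\psi_t,\psi_Q\rangle|^2$ and the infidelity is $1-F_t$.

To describe one step from a vector $\psi$ of fidelity $F$, choose an orthonormal basis $e_0=\psi,e_1,\dots,e_{d-1}$ and the phase of $\psi_Q$ so that $\psi_Q=me_0+\mu e_1$, with $m=\sqrt F$ and $\mu=\sqrt{1-F}$. Let $E_0$ denote expectation for a standard Gaussian vector $G\in\mathbb K^d$, with $E_0|G_j|^2=1$. Then $v$ is the direction of $G$ under the law of density $W$ with respect to this Gaussian, where

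$$W=|mG_0+\mu G_1|^2,\qquad g=(0,G_1,\dots,G_{d-1})/G_0 .\tag{2}$$

Since $\ell=\log\|G\|^2-\log|G_0|^2$, the expected loss is a constant minus $F\,E_0[(|G_0|^2-1)\log|G_0|^2]$. The last expectation is $2$ over $\mathbb R$ and $1$ over $\mathbb C$. In both cases the hidden state is the only local minimum.

The problem of [1] is the case $\mathbb K=\mathbb R$, $d=2$. States are angles modulo $\pi$. The measurement angle $x_t$ is uniform, the label is $y_t\in\{0,1\}$, and the detected angle is $z_t=x_t+y_t\pi/2$. The fast descent [1, equation (21)] is

$$\theta_t=\theta_{t-1}+r_t\,\frac{y_t-\sin^2(\theta_{t-1}-x_t)}{\sin 2(\theta_{t-1}-x_t)}=\theta_{t-1}+\frac{r_t}2\tan(z_t-\theta_{t-1}),\tag{3}$$

with $r_t>0$, while (1) becomes

$$\theta_t=\theta_{t-1}+\arctan\big(\epsilon_t\tan(z_t-\theta_{t-1})\big).\tag{4}$$

Thus (3) takes the gradient step in the angle, and (4) takes it in the vector and renormalizes. We solve both in dimension two, and we use (1) in higher dimension.

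## 3. The exact law on polarized photons

In this section the learning rates are deterministic. We allow a partially polarized source, with degree of polarization $V\in(0,1]$. Then $z_t$ has density $1+V\cos2(z-\theta_Q)$ with respect to the uniform law, and $V=1$ is the pure source of [1]. Put

$$w_t=e^{2i\theta_t},\qquad a=Ve^{2i\theta_Q}.$$

For rule (3), let $q_t=e^{-r_t}$ and $p_t=r_te^{-r_t}$. For rule (4), let $q_t=(1-\epsilon_t)/(1+\epsilon_t)$ and $p_t=(1-q_t^2)/2$.

The next lemma uses the classical link between inner functions and Cauchy laws [13]. A related closure of Fourier modes is known for oscillators driven by Cauchy noise [14]. Here the closure is exact at every step size, because the Born density has a single harmonic.

**Lemma 1.** *For both rules and every $\xi\in\mathbb C$,*

$$E[e^{\xi w_t}\mid\theta_0,\dots,\theta_{t-1}]=e^{\xi q_tw_{t-1}}(1+\xi ap_t).\tag{5}$$

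**Proof.** Drop the time indices, and let $w=w_{t-1}$ and $\zeta=e^{2i(z_t-\theta_{t-1})}$. Since $i\tan(z_t-\theta_{t-1})=(\zeta-1)/(\zeta+1)$, we have $w_t=w\,\phi(\zeta)$, where

$$\phi(\zeta)=\exp\Big(-r\,\frac{1-\zeta}{1+\zeta}\Big)\ \text{ for (3)},\qquad \phi(\zeta)=\frac{q+\zeta}{1+q\zeta}\ \text{ for (4)}.$$

In both cases $\phi$ is analytic and bounded by $1$ in the unit disk, and it is continuous up to the circle except possibly at $-1$. Moreover $\phi(0)=q$ and $\phi'(0)=2p$.

Let $H=e^{\xi w\phi}$. By Cauchy's formula and dominated convergence, the uniform averages of $H$, $\bar\zeta H$ and $\zeta H$ on the circle are $H(0)$, $H'(0)$ and $0$. The density of $\zeta$ is $1+\frac12a\bar w\bar\zeta+\frac12\bar aw\zeta$. The expectation is therefore $H(0)+\frac12a\bar wH'(0)$, which is (5). □

**Theorem 1.** *Let $\beta_t=p_tq_{t+1}\cdots q_T$. For both rules, every $T$ and every $\xi\in\mathbb C$,*

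$$E[e^{\xi w_T}\mid\theta_0]=e^{\xi q_1\cdots q_Tw_0}\prod_{t=1}^T(1+\xi a\beta_t).\tag{6}$$

*This determines the law of $\theta_T$. In particular, with $C$ an independent standard Cauchy variable:*

*(i) If $\theta_0$ is uniform, $\theta_T$ has the law of the estimate obtained from the pure source plus $\frac12\log(1/V)\,C$, modulo $\pi$.*

*(ii) For rule (3), if $r_t\to r\in[0,\infty)$ and $\sum r_t=\infty$, then from any start and for all $k\ge1$,*

$$E w_T^k\longrightarrow a^k\prod_{j=1}^k\frac{jr}{e^{jr}-1}.$$

*For $r=0$ the product is read as $1$, and $\theta_T$ converges in law to $\theta_Q+\frac12\log(1/V)\,C$.*

**Proof.** Applying Lemma 1 for $t=T,\dots,1$ gives (6). Expanding in $\xi$ gives all the Fourier coefficients $Ew_T^k$.

For a uniform start the first factor of (6) averages to $1$, so $Ew_T^k$ depends on $V$ only through the factor $V^k=Ee^{ik\log(1/V)C}$. This proves (i).

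For rule (3), the coefficient of $\xi^k$ in (5) gives

$$Ew_t^k=e^{-kr_t}Ew_{t-1}^k+(1-e^{-kr_t})\,\frac{kr_t}{e^{kr_t}-1}\,a\,Ew_{t-1}^{k-1}.$$

This is a running weighted average, and it forgets every initial segment because $\sum r_t=\infty$. Induction on $k$ proves (ii). □

**Remark:** with vanishing rates of infinite sum, any depolarization prevents convergence to $\theta_Q$. Nevertheless $Ew_T\to a$, so the mean of the estimated projector converges to the density matrix of the mixed source.

**Theorem 2.** *Consider rule (3) with a pure source.*

*(i) Suppose $\sum r_t=\infty$. If $\sum r_t^2<\infty$, then $\theta_t\to\theta_Q$ modulo $\pi$ almost surely, from any start. Otherwise $\theta_t$ almost surely has no limit modulo $\pi$.*

*(ii) Let $\theta_0$ be uniform, $s_0=1$ and $s_t=1-e^{-s_{t-1}}$. Then*

$$\min_{r_1,\dots,r_T}E\sin^2(\theta_T-\theta_Q)=\frac{s_T}2\sim\frac1T,$$

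*and the minimum is attained by $r_t=s_{t-1}$.*

*(iii) Let $\theta_0$ be uniform and $r_t=1/t$. Represent $\theta_T-\theta_Q$ in $(-\pi/2,\pi/2]$. Then $\sqrt T(\theta_T-\theta_Q)$ converges in law to $N(0,1/4)$, but $E\sin^2(\theta_T-\theta_Q)\sim(\log T)/(4T)$.*

**Proof.** Take $\theta_Q=0$ and put $U_t=1-\operatorname{Re}w_t=2\sin^2\theta_t$. Lemma 1 gives

$$E[U_t\mid\text{past}]=e^{-r_t}U_{t-1}+h(r_t),\qquad h(r)=1-(1+r)e^{-r}.\tag{7}$$

(i) Let $A_T=\sum_{t\le T}(1-e^{-r_t})U_{t-1}$. Then $U_T+A_T-\sum_{t\le T}h(r_t)$ is a martingale with bounded increments. Also $\sum h(r_t)$ is finite exactly when $\sum r_t^2$ is. In that case the martingale is bounded below, so $A_T$ and $U_T$ have finite limits. The limit of $U_T$ is zero because $\sum(1-e^{-r_t})=\infty$.

Suppose now $\sum r_t^2=\infty$. Given $\theta_{t-1}=\theta$, the variable $Z=|\tan(z_t-\theta)|$ has density

$$\frac4\pi\,\frac{\cos^2\theta+x^2\sin^2\theta}{(1+x^2)^2},$$

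which is at least $U_{t-1}/(2\pi x^2)$ for $x\ge1$. We have $|w_t-w_{t-1}|\ge\sqrt2$ whenever $\cos(r_tZ)\le0$, and this condition holds on half of every interval of length $2\pi/r_t$. The conditional probability of such a jump is therefore at least

$$\frac{U_{t-1}}{2r_t}\sum_{j\ge1}\Big(1+\frac{2\pi j}{r_t}\Big)^{-2}\ge\frac{r_tU_{t-1}}{4\pi(r_t+2\pi)}\ge c\,(1-e^{-r_t})U_{t-1},$$

with an absolute constant $c>0$. On the event that $w_t$ converges there are finitely many jumps. By Lévy's conditional Borel–Cantelli lemma, $A_\infty<\infty$ almost surely on this event, so the martingale tends to $-\infty$. For a martingale with bounded increments this has probability zero.

(ii) We have $EU_0=1$. The map $u\mapsto e^{-r}u+h(r)$ is increasing. Its derivative in $r$ is $e^{-r}(r-u)$, so its minimum over $r$ is $1-e^{-u}$, attained at $r=u$. Induction gives $\min EU_T=s_T$. Finally $s_t\to0$ and $1/s_t-1/s_{t-1}\to1/2$, so $s_T\sim2/T$.

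(iii) The expansion of the harmonic numbers gives

$$\beta_t=\frac1t\exp\Big(-\sum_{j=t}^T\frac1j\Big)=\frac1T\Big(1-\frac1{2t}+O(t^{-2}+T^{-1})\Big).$$

Hence $EU_T=1-\sum\beta_t\sim(\log T)/(2T)$, $T\sum\beta_t^2\to1$ and $\max\beta_t=O(1/T)$. For $\xi=u\sqrt T$ with fixed $u\ge0$, formula (6) yields

$$Ee^{\xi(w_T-1)}=e^{-\xi}\prod_t(1+\xi\beta_t)\longrightarrow e^{-u^2/2}.$$

The exponential is $1$-Lipschitz on the closed left half-plane, so $|e^{\xi(w_T-1)}-e^{2i\xi\theta_T}|\le2\xi\theta_T^2$. This bound has expectation $O(\xi\,EU_T)\to0$. Thus $2\sqrt T\theta_T$ converges in law to $N(0,1)$. □

**Remark:** one photon carries Fisher information $4$, so the Cramér–Rao value is $1/(4T)$. The descent reaches it in distribution, but every schedule loses at least a factor four in mean. The same factor holds for rule (4). Indeed, for real $x$ with $|x|<1$ the maximum of $|qx+(1-q^2)/2|$ over $|q|<1$ is $(1+x^2)/2$, which gives the recursion $s_t=s_{t-1}-s_{t-1}^2/2$.

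## 4. Groups of photons and circular polarization

We return to rule (1) and a pure source in dimension $d$. For a group of photons, $d$ is a power of two and the measurement basis is a joint basis of the group. Real amplitudes describe real superpositions of linear polarizations, while complex amplitudes also allow circular ones. We prove one lemma and then one theorem for each field.

Let first $\mathbb K=\mathbb R$ and $d\ge3$. For a batch $G^1,\dots,G^b$ drawn as in (2), put

$$X=\langle\psi_Q,\bar g\rangle=\frac\mu b\sum_i\frac{G^i_1}{G^i_0},\qquad\sigma^2=\frac1{b^2}\sum_i\frac1{(G^i_0)^2}.$$

The last $d-2$ coordinates of $\bar g$ form a vector $\sigma Y$, where $Y$ is standard Gaussian and independent of $(X,\sigma)$. The next lemma says that the useful component $X$ is no larger in scale than any one of these useless coordinates, however large the batch.

**Lemma 2.** *For $F<1$, every $b\ge1$, every $u\in\mathbb R$ and every $\lambda>0$,*

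$$E\exp(uX-2u^2\sigma^2)\le1,\tag{8}$$

$$P(|X|>\lambda\sigma)\le3\exp\big(-(1-F)^2\lambda^2/32\big).\tag{9}$$

**Proof.** Gaussian integration gives

$$E_0[We^{\eta G_1}\mid G_0]=\big((mG_0+\mu\eta)^2+\mu^2\big)e^{\eta^2/2}.\tag{10}$$

For $\kappa>0$ let $J=\exp(-\kappa^2/(2G_0^2))$. The classical identity $E_0J=e^{-\kappa}$, differentiated and integrated in $\kappa$, gives $E_0[J/G_0^2]=e^{-\kappa}/\kappa$ and $E_0[G_0^2J]=(1+\kappa)e^{-\kappa}$.

We may assume $u\ne0$. Put $s=u/b$. The exponent in (8) is a sum of $b$ independent copies of $s\mu G_1/G_0-2s^2/G_0^2$. Using (10) with $\eta=s\mu/G_0$, and taking $\kappa=|s|\sqrt{3+m^2}$, we see that each copy contributes the factor

$$E_0\Big[\big((mG_0+\mu^2s/G_0)^2+\mu^2\big)J\Big]=e^{-\kappa}\Big(1+\frac{(m\kappa+\mu^2s)^2}{\kappa}\Big).$$

Since $1+m\le\sqrt{3+m^2}$, we have $\mu^2|s|\le(1-m)\kappa$. The factor is thus at most $e^{-\kappa}(1+\kappa)\le1$, which proves (8).

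For any $\kappa>0$ we have $E_0[WJ]=e^{-\kappa}(1+m^2\kappa)\le e^{-\mu^2\kappa}$. Applying this with $\kappa/b$ to each copy gives $Ee^{-\kappa^2\sigma^2/2}\le e^{-\mu^2\kappa}$. Markov's inequality with $\kappa=\mu^2\lambda^2/16$ yields

$$P(\sigma\le4/\lambda)\le e^{-\mu^4\lambda^2/32}.$$

Next, divide (10) by its value $m^2G_0^2+\mu^2$ at $\eta=0$. This gives

$$E[e^{s\mu G_1/G_0}\mid G_0]\le(1+2|s|+s^2/G_0^2)\,e^{s^2/(2G_0^2)}.$$

Hence $E[e^{uX}\mid G_0^1,\dots,G_0^b]\le\exp(2|u|+\frac32u^2\sigma^2)$. The conditional Chernoff bound gives $P(|X|>2+\lambda\sigma/2)\le2e^{-\lambda^2/24}$. Outside these two events we have $|X|\le\lambda\sigma$, which proves (9). □

In the complex case we follow $L=\log(1/F)$. The relative phase of two amplitudes can now be averaged out.

**Lemma 3.** *Let $\mathbb K=\mathbb C$, $d\ge2$, $b=1$, $F>0$ and $0<\epsilon\le1/2$. The value $L'$ of $L$ after one step satisfies*

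$$EL'\le L-\big(2-\omega(\epsilon)\big)\,\epsilon\,(1-e^{-L})+(d-1)\epsilon^2,\qquad\omega(\epsilon)=2\epsilon d\log(e/\epsilon).\tag{11}$$

**Proof.** Put $I=1-F$, $A=|G_0|^2$, $B=|G_1|^2$, $R=\sum_{j\ge1}|G_j|^2$ and $\varphi=\arg(G_1/G_0)$. Under $E_0$ the $|G_j|^2$ are independent standard exponential variables, and $\varphi$ is uniform and independent of them. With $\rho=\epsilon\sqrt{IB/(FA)}$, we have

$$L-L'=\log|1+\rho e^{i\varphi}|^2-\log(1+\epsilon^2R/A),\qquad W=FA+IB+2\sqrt{FIAB}\cos\varphi.$$

By the Fourier series of the logarithm, the average over $\varphi$ of $W\log|1+\rho e^{i\varphi}|^2$ is

$$(FA+IB)\max(0,\log\rho^2)+2\sqrt{FIAB}\,\min(\rho,1/\rho).$$

For $\rho\le1$ this equals $2\epsilon IB$. For $\rho>1$ it is at least $IB(1-\rho^{-2})+2\epsilon IB\rho^{-2}\ge2\epsilon IB$. The first logarithm therefore has expectation at least $2\epsilon I$.

The second logarithm has expectation

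$$F\,E_0[A\log(1+\epsilon^2R/A)]+I\,E_0[B\log(1+\epsilon^2R/A)].$$

The first term is at most $\epsilon^2E_0R=(d-1)\epsilon^2$. For the other, put $x=\epsilon^2d$. Since $E_0B=1$ and $E_0[BR]=d$, Jensen's inequality given $A$ yields

$$E_0[B\log(1+\epsilon^2R/A)]\le E_0\log(1+x/A)\le x+\int_0^1\log(1+x/s)\,ds\le x\big(2+\log(1+1/x)\big).$$

As $1+1/x\le\epsilon^{-2}$, this is at most $\epsilon\,\omega(\epsilon)$. □

**Theorem 3.** *Let $\mathbb K=\mathbb R$, $d\ge3$ and $F_0\le f<f'<1$. Let $\epsilon_t$ and $b_t$ be chosen before the batch of step $t$ is drawn, in any way, possibly using the past and $\psi_Q$ itself. Then for every $T\ge1$,*

$$P\Big(\max_{t\le T}F_t\ge f'\Big)\le6T\exp\Big(-\frac{(f'-f)(1-f')^2(d-2)}{4096}\Big).\tag{12}$$

**Proof.** Put $\Delta=f'-f$, $N=(d-2)/2$ and $k=f'N/128$. If $k<3$, the right side of (12) exceeds $1$, so assume $k\ge3$.

Condition on the past and consider one step from fidelity $F<f'$ to fidelity $F'$. Call the step *good* if

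$$\|Y\|^2\ge N\qquad\text{and}\qquad X^2\le\Delta N\sigma^2/64.$$

By the chi-square Chernoff bound and (9), the step fails to be good with probability at most

$$e^{-N/8}+3e^{-\Delta(1-f')^2N/2048}.\tag{13}$$

Put $c=\epsilon^2\sigma^2N$. Since $\bar g$ is orthogonal to $\psi$, a good step satisfies

$$F'=\frac{(m+\epsilon X)^2}{1+\epsilon^2\|\bar g\|^2}\le\frac{(m+\epsilon X)^2}{1+c}.\tag{14}$$

We claim that

$$E\big[(F')^k\,\mathbf 1_{\rm good}\big]\le F^k+(f+\Delta/2)^k.\tag{15}$$

Suppose first that $F<f+\Delta/4$. On a good step, the Cauchy–Schwarz inequality in (14) gives $F'\le F+X^2/(\sigma^2N)\le f+\Delta/2$, and (15) follows.

Suppose now that $F\ge f+\Delta/4$, so that $F\ge f'/4\ge\Delta/4$. Put $\alpha=\epsilon X/m$. On a good step, $|\alpha|\le\sqrt c/4$ and $F'/F\le(1+\alpha)^2/(1+c)$. If $c\le1$, this ratio is at most $e^{2\alpha-c/2}$. If $c\ge1$, it is at most $(1+\sqrt c/4)^2/(1+c)\le25/32$. Since $(25/32)^3<1/2$, in both cases

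$$(F'/F)^k\le\max\big(\tfrac12,\;e^{k(2\alpha-c/2)}\big)\le\tfrac12+\tfrac12e^{4k\alpha-kc}.$$

Take $u=4k\epsilon/m$. Then $4k\alpha=uX$, and $kc\ge2u^2\sigma^2$ because $k\le FN/32$. By (8), the right side has expectation at most $1$. This proves (15).

Stop the descent when it reaches $f'$, and replace $F_t^k$ by zero from the first step that is not good. By (15), the resulting process has expectation at most $(T+1)(f+\Delta/2)^k$ at time $T$. The probability of reaching $f'$ by time $T$ through good steps only is therefore at most

$$(T+1)\Big(1-\frac{\Delta}{2f'}\Big)^k\le2Te^{-\Delta N/256}.$$

Adding $T$ times (13) gives (12). □

**Remark:** a uniform start satisfies $F_0\le f$ except with probability at most $2e^{-fd/2}$, so it takes $e^{\Omega(d)}$ steps to reach any fixed positive fidelity. A warm start at a fixed fidelity meets the same obstacle. The exponential order is correct. With $\epsilon_t=b_t=1$ we have $\psi_t=\pm v_t$, whose fidelity has the law $\mathrm{Beta}(\frac32,\frac{d-1}2)$ and exceeds $f'$ with probability at least $(1-f')^{(d-1)/2}$. The theorem does not cover clipping, where the rate depends on the current batch, or the reuse of samples.

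**Theorem 4.** *Let $\mathbb K=\mathbb C$, $d\ge2$, $0<\delta\le1/10$, and let $\psi_0$ be uniform. Put*

$$\Lambda=1+\log d,\qquad M=\lceil10\,\delta^{-5}d\Lambda\rceil,\qquad K=\lceil M\Lambda/\delta^3\rceil=O(\delta^{-8}d\log^2d).$$

*Run (1) with $b_t=1$ and $\epsilon_t=1/(M+\max(0,t-2K))$. For every $\psi_Q$ there is an event $\mathcal E$ of probability at least $1-3\delta$ such that, for all $T\ge2K$,*

$$E\big[(1-F_T)\mathbf 1_{\mathcal E}\big]\le\frac{d-1}{(1-2\delta)(T-2K+M)}.\tag{16}$$

**Proof.** Write $n=d-1$ and $L_t=\log(1/F_t)$. We have $1+\log M\le6\Lambda/\delta$ and $2K/M+1\le4\Lambda/\delta^3$, and $\omega$ is increasing on $(0,1]$. Hence

$$\omega(\epsilon_t)\le\delta,\qquad\frac nM\le\frac{\delta^2}2,\qquad n\sum_{t\ge1}\epsilon_t^2\le\frac nM\Big(\frac{2K}M+1\Big)\le\delta^2.\tag{17}$$

Since $F_0$ has the law $\mathrm{Beta}(1,n)$, we also have $EL_0=\sum_{j\le n}1/j\le\Lambda$.

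We first show that the descent finds the state. Let $\tau$ be the first time at which $L_t\le\delta^2$. When $L>\delta^2$ we have $(2-\delta)(1-e^{-L})\ge\frac32\delta^2$. By (11) and (17), each step up to time $\min(\tau,K)$ decreases $L$ by at least $\delta^2/M$ in conditional mean. Since $L\ge0$, it follows that $E\min(\tau,K)\le M\Lambda/\delta^2\le\delta K$. Thus $P(\tau>K)\le\delta$.

Next, the descent stays close to the state. By (11), the process $L_t+n\sum_{j>t}\epsilon_j^2$ is a nonnegative supermartingale, and its value at time $\tau$ is at most $2\delta^2$. By the maximal inequality, it later exceeds $\delta$ with probability at most $2\delta$. For $t\ge K$ let

$$\mathcal E_t=\{\tau\le K\text{ and }L_j\le\delta\text{ for all }\tau\le j\le t\}.$$

These events decrease to an event $\mathcal E$ of probability at least $1-3\delta$.

It remains to compute the rate. Put $\gamma=2-2\delta$ and $u_t=E[L_t\mathbf 1_{\mathcal E_t}]$. For $L\le\delta$ we have $(2-\delta)(1-e^{-L})\ge\gamma L$, so (11) gives

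$$u_t\le(1-\gamma\epsilon_t)u_{t-1}+n\epsilon_t^2\qquad(t>K).$$

We have $u_K\le\delta$ and $\delta e^{-K/M}\le2\delta^7/\Lambda^2\le n/(2M)$. Therefore

$$u_{2K}\le\delta e^{-K/M}+\frac n{\gamma M}\le\frac n{(\gamma-1)M}.$$

For $t>2K$ put $j=M+t-2K$. If $u_{t-1}\le n/((\gamma-1)(j-1))$, then

$$u_t\le\frac n{(\gamma-1)j}-\frac n{j(j-1)}+\frac n{j^2}\le\frac n{(\gamma-1)j}.$$

Induction and the inequality $1-F_T\le L_T$ give (16). □

**Remark:** when $T/(d\log^2d)\to\infty$, we may let $\delta$ tend slowly to zero. The bound (16) becomes $(1+o(1))(d-1)/T$, on an event of probability $1-o(1)$. This is the leading term of the optimum over all collective measurements [10,11]. It is obtained in one pass, with $O(d)$ stored numbers and $O(d)$ arithmetic operations per detected vector. The hidden state may be real: only the measurement bases and the iterates need to be complex.

## 5. Conclusion

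Removing the local extrema does not decide whether the fast gradient descent learns. For a pure linear polarization the descent converges from every start under the usual conditions on the rates, but its best mean infidelity is four times the Cramér–Rao value, and depolarization adds a Cauchy error that never decays. In real dimension $d$ it needs exponentially many steps, and neither small rates nor large batches help. With complex amplitudes, on a landscape of the same shape, the same rule finds the state from nearly linearly many copies and then approaches the quantum limit.
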